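# Similarity quantification for noise-stabilizable linear systems: A hidden-error coupling approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee provided by a grid abstraction loses a probability $\delta$ at every time step. Consider an $n$-dimensional linear Gaussian system with full-state output that is not asymptotically stable. For such a system, the coupling compensator of van Huijgevoort and Haesaert needs at least of order $1/\delta$ abstract states per unit volume. We construct a coupling that needs only $O(\epsilon^{-n}\log^{n_+}(1/\delta))$, where $\epsilon$ is the output deviation and $n_+$ counts the eigenvalues of modulus at least one. The system must be stabilizable through its noise channel, which may be degenerate. The guarantee is a causal relaxation of $(\epsilon,\delta)$-simulation, in which both models receive the same input, chosen from the abstract path alone. For full-state output and all eigenvalues outside the unit circle, we prove that the exponent of the logarithm is optimal among all causal couplings, and that the relaxation cannot be avoided.

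## 1 Introduction

A controller designed on a finite Markov decision process can be transferred to a continuous-state stochastic system once the two models are known to be close. The $(\epsilon,\delta)$-stochastic simulation relations of Haesaert et al. (2017) express closeness by an output deviation $\epsilon$ and a probability deviation $\delta$. Robust synthesis subtracts $\delta$ at each step (Haesaert & Soudjani 2021), so long tasks require a very small $\delta$.

The closest earlier work is that of van Huijgevoort & Haesaert (2022). They shift the noise of one model against that of the other, and show that a controlled-invariant set of the resulting error dynamics yields a simulation relation. This approach has been extended to several layers of precision (van Huijgevoort & Haesaert 2021) and implemented in a tool (van Huijgevoort et al. 2023). Relations of the same type support compositional abstraction (Lavaei et al. 2021, Saharsh et al. 2026). Along a mode that does not contract, however, the shift must cancel the rounding error at every step. The deviation $\delta$ is then at least proportional to the grid width in that direction.

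Other approaches address the discretization error differently. Polynomial interpolation approximates state distributions to a fixed higher order in the grid width (Soudjani & Abate 2015), and suitable uncertain Markov decision processes become exact under refinement (Gracia & Lahijanian 2026). Lower bounds on abstraction size have been derived for deterministic systems (Delimpaltadakis & Gleizer 2025).

In this work, $\delta$ decreases exponentially in the inverse grid width. We keep invariant the *distribution* of the error given the abstract path, instead of a set that contains the error. This needs a causal notion of simulation (Section 3), which allows the refinement of every strategy that depends on the abstract path only. In Section 4, we give explicit deviation bounds and obtain abstractions of size polylogarithmic in $1/\delta$ for every linear system that is stabilizable through its noise. In Section 5, we prove a lower bound for all causal couplings, whose exponent matches for expanding systems with full-state output. Section 6 contains examples.

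Several ingredients are borrowed. Linking two Markov chains by a conditional law is due to Rogers & Pitman (1981) and Diaconis & Fill (1990). Related notions are distribution-based bisimulation (Hermanns et al. 2014) and causal transport (Lassalle 2018). Gaussian rounding to a lattice comes from cryptography (Micciancio & Regev 2007, Peikert 2010). Our contributions are the invariant construction for unstable dynamics with degenerate noise, and the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{cdf}$ for the standard normal distribution function. If a covariance matrix $P$ has range $V$, then $\rho_P$ is the density of $\mathcal N(0,P)$ on $V$, and inverses are taken on $V$. The letter $c$ denotes positive constants that may change from line to line.

**Model.** We study the system

$$
M:\quad x(t+1)=Ax(t)+Bu(t)+B_ww(t),\qquad y(t)=Cx(t), \tag{1}
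$$

with $x(0)=x_0\in\mathbb R^n$ and independent disturbances $w(t)\sim\mathcal N(0,I)$. The matrix $W:=B_wB_w^T$ may be singular. Counting multiplicities, $A$ has $n_+$ eigenvalues of modulus at least one, and $n_u$ of modulus greater than one. We call $M$ *noise-stabilizable* if $(A,B_w)$ is stabilizable, and *expanding* if $n_u=n$. It has *full-state output* if $C$ is injective.

**Abstractions.** An abstraction $\hat M$ is a Markov decision process with countably many states, an initial state $\hat x_0$, and a finite set $\hat{\mathbb U}$ of inputs of $M$. Each state has a representative point $\xi(\hat x)\in\mathbb R^n$ and output $\hat y=C\xi(\hat x)$. Several states may share a point. A *strategy* maps finite abstract paths to inputs. As in van Huijgevoort & Haesaert (2022, Section 4), both models always receive the same input.

We measure size by the density

$$
\operatorname{dens}(\hat M):=\sup_{b\in\mathbb R^n}\#\{\hat x:\|\xi(\hat x)-b\|\le1\}.
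$$

Merging the states outside a fixed bounded region into a rejecting sink leaves a finite model with $O(\operatorname{dens}(\hat M))$ states.

**Specifications.** Let $\phi$ be a co-safe temporal logic formula over the outputs. A finite abstract path is *$\epsilon$-good* if every output sequence that stays within $\epsilon$ of its outputs, for the length of the path, satisfies $\phi$.

## 3 Similarity quantification: Problem statement and approach

**Problem statement.** We first recall the existing notion.

**Definition 1 (Simulation relation; Haesaert et al. 2017).** We write $\hat M\preceq_\epsilon^\delta M$ if there are a measurable relation $\mathscr R$ and a Borel kernel coupling the two transitions from each $(\hat x,x,u)$, such that

1. $(\hat x_0,x_0)\in\mathscr R$;
2. $\|y-\hat y\|\le\epsilon$ on $\mathscr R$;
3. from every pair in $\mathscr R$ and for every input, the next pair is in $\mathscr R$ with probability at least $1-\delta$.

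The main theorem of van Huijgevoort & Haesaert (2022) concerns the abstraction $\hat x^+=\Pi(A\hat x+Bu+B_w\hat w)$. Here $\Pi$ maps each region of a partition to its representative point. Let $\mathscr B$ be the set of rounding errors $\Pi(x)-x$. Suppose that a set $S$ contains the initial error and that

$$
\forall e\in S\ \ \exists\gamma,\ \|\gamma\|\le r:\qquad Ae+B_w\gamma-\mathscr B\subseteq S. \tag{2}
$$

Their theorem states that $\hat M\preceq_\epsilon^\delta M$ whenever

$$
\epsilon\ge\sup_{e\in S}\|Ce\|,\qquad \delta\ge1-2\operatorname{cdf}(-r/2). \tag{3}
$$

**Problem 1.** Find abstractions and couplings that allow controller refinement with deviations $(\epsilon,\delta)$ at a much lower density than (2)–(3), and determine how low the density can be.

**A hidden-error approach.** Definition 1 requires the abstract transition to have the correct law for every value of the concrete state. A strategy that sees only the abstract path needs less: the law has to be correct given that path.

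**Definition 2 (Causal simulation).** A *causal coupling* is a Borel rule that generates $\hat x(t+1)$ from $x(0),\dots,x(t+1)$, the earlier abstract states and inputs, and random numbers independent of $w$. For every strategy, the generated abstract path must have the law prescribed by $\hat M$.

We write $\hat M\trianglelefteq_\epsilon^\delta M$ if some causal coupling satisfies

$$
\mathbb P\big(\exists\,t\le T:\ \|y(t)-\hat y(t)\|>\epsilon\big)\le\delta\,\mathbb E[T] \tag{4}
$$

for every strategy and every bounded stopping time $T$ of the abstract path.

Definition 1 implies Definition 2. To see this, draw $\hat x^+$ from its conditional law given $x^+$ under the coupling kernel. Given the past, the first exit from $\mathscr R$ occurs at time $t$ with probability at most $\delta$. Summing over $1\le t\le T$ gives (4).

A causal coupling can be run online, so together with a strategy it forms a randomized controller for $M$. By (4), this controller achieves

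$$
\mathbb P(M\models\phi)\ \ge\ \mathbb P\big(\hat x(0)\dots\hat x(T)\text{ is $\epsilon$-good}\big)-\delta\,\mathbb E[T]. \tag{5}
$$

The right-hand side depends on $\hat M$ only. Maximizing it over strategies and stopping times is a dynamic program that subtracts $\delta$ per step, as in Haesaert & Soudjani (2021). The price of Definition 2 is that the strategy may not consult the concrete state or its labels. Feedback from $x$ passes through $\hat x$.

## 4 Hidden-error coupling for grid abstractions

**Grid abstraction $\hat M$.** The next definition takes the place of controlled invariance.

**Definition 3 (Invariant covariances).** Let $\nu\ge1$. Covariance matrices $\Sigma_0=0,\Sigma_1,\dots,\Sigma_\nu=\Sigma_{\nu+1}$ are *invariant* for (1) if, for $t=1,\dots,\nu+1$,

$$
Q_t:=A\Sigma_{t-1}A^T+W-\Sigma_t\succeq0
\quad\text{and}\quad
\operatorname{range}Q_t=\operatorname{range}\Sigma_t=:V_t. \tag{6}
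$$

Thus the predicted covariance is split into a part $Q_t$ that moves the abstract state and a part $\Sigma_t$ that remains hidden in the error. The first $\nu$ steps build up the error distribution from the known initial state. If $W\succ0$, one can take $\nu=1$.

Choose lattices $\mathcal L_t$ spanning $V_t$, with $\mathcal L_{\nu+1}=\mathcal L_\nu$. For a lattice $\mathcal L$ spanning $V$ and a point $m\in\mathbb R^n$, let $\mathcal L(m)$ be $\mathcal L$ translated by the component of $m$ orthogonal to $V$.

An abstract state consists of a layer in $\{0,\dots,\nu\}$ and a representative point, which we also denote by $\hat x$. The initial state is $x_0$ in layer $0$. From layer $t-1$, the model moves to layer $\min\{t,\nu\}$ and to the point $j\in\mathcal L_t(m)$ with probability

$$
p_j\ \propto\ \rho_{Q_t}(j-m),\qquad m=A\hat x+Bu. \tag{7}
$$

Only reachable states are kept.

**Similarity quantification of $\hat M$.** For a lattice with cell volume $|\mathcal L|$ and dual lattice $\mathcal L^*$ in its span, put

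$$
\vartheta_{\mathcal L}(P):=\sum_{k\in\mathcal L^*\setminus\{0\}}e^{-2\pi^2k^TPk}.
$$

The following lemma is a one-sided form of the Gaussian convolution argument of Peikert (2010).

**Lemma 1.** *Let the covariances $Q,\Sigma$ have the same range, spanned by a lattice $\mathcal L$. Put $\Sigma'=(Q^{-1}+\Sigma^{-1})^{-1}$ and $K=Q(Q+\Sigma)^{-1}$. Given $X\sim\mathcal N(m,Q+\Sigma)$, select $j\in\mathcal L(m)$ with probability*

$$
\frac{|\mathcal L|}{1+\vartheta_{\mathcal L}(\Sigma')}\;\rho_{\Sigma'}\big(j-m-K(X-m)\big). \tag{8}
$$

*These probabilities sum to at most one, and nothing is selected with the remaining probability. Given that $j$ is selected, $X-j\sim\mathcal N(0,\Sigma)$. The overall probability $q_j$ of selecting $j$ satisfies*

$$
q_j\le p_j,\qquad \sum_jq_j\ge1-\vartheta_{\mathcal L}(\Sigma')-\vartheta_{\mathcal L}(Q),
$$

*where $p_j\propto\rho_Q(j-m)$ is normalized over $\mathcal L(m)$.*

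After a successful selection, the error is exactly Gaussian, whichever point was selected. No approximation error is carried to the next step.

**Theorem 1.** *Let $(\Sigma_t)$ be invariant covariances for (1), let $\hat M$ be given by (7), and put $\Sigma_t'=(Q_t^{-1}+\Sigma_t^{-1})^{-1}$. If*

$$
\delta\ \ge\ \vartheta_{\mathcal L_t}(\Sigma_t')+\vartheta_{\mathcal L_t}(Q_t)+\mathbb P_{e\sim\mathcal N(0,\Sigma_t)}\big(\|Ce\|>\epsilon\big) \tag{9}
$$

*for $t=1,\dots,\nu+1$, then $\hat M\trianglelefteq_\epsilon^\delta M$. The coupling stores only the abstract state and one bit.*

Lemma 1 and Theorem 1 are proved in Appendix A.

**Computation of deviation bounds.** Invariant covariances are available in closed form. For $0<s\le1/2$, take $\nu=n$ and

$$
\Sigma_t=s\,H_{\min\{t,n\}},\qquad H_t:=\sum_{k=0}^{t-1}2^{-k}A^kW(A^T)^k. \tag{10}
$$

On lattices of width of order $h$, the first two terms of (9) decay like $e^{-cs/h^2}$ and the last like $e^{-c\epsilon^2/s}$. Choosing $s$ of order $\epsilon h$ gives $\delta=O(e^{-c\epsilon/h})$ for $h\le\epsilon\le1$.

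Stable modes need no hidden error. Treating them with an invariant set gives our main result.

**Theorem 2.** *Let (1) be noise-stabilizable. There is a constant $c$, depending only on $A$, $B_w$, $C$ and the number of abstract inputs, with the following property. For all $x_0$, $0<\epsilon\le1$ and $0<\delta\le1/2$, there is an abstraction with $\hat M\trianglelefteq_\epsilon^\delta M$ and*

$$
\operatorname{dens}(\hat M)\le c\,\epsilon^{-n}\log^{n_+}(1/\delta). \tag{11}
$$

The proof, which includes the verification of (10), is in Appendix B.

**Comparison to available methods.** The next proposition shows that (11) cannot be obtained by a better choice of the set $S$ or of the partition.

**Proposition 1.** *Let (1) have full-state output, fix $\epsilon$ and $x_0$, and let $\delta>0$ be sufficiently small.*

*(a) If (2)–(3) hold for a countable partition of $\mathbb R^n$, then $M$ is noise-stabilizable. If moreover $n_+\ge1$, then $\operatorname{dens}(\hat M)\ge c/\delta$.*

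*(b) If $M$ is expanding and noise-stabilizable, then every abstraction with $\hat M\preceq_\epsilon^\delta M$ has $\operatorname{dens}(\hat M)\ge c\,\delta^{-n}$.*

The proof is in Appendix C. For full-state output, part (a) shows that Theorem 2 covers every system to which (2)–(3) apply. If $n_+\ge1$, a fixed total loss over $N$ steps requires density at least of order $N$ with (2)–(3), and $O(\log^{n_+}N)$ with Theorem 2. Part (b) shows that Definition 1 has to be relaxed to achieve this in general.

## 5 A lower bound for all causal couplings

Definition 2 allows arbitrary transition probabilities and couplings with unlimited memory. For expanding systems with full-state output, this freedom does not improve the exponent in (11).

**Theorem 3.** *Let (1) be noise-stabilizable, with full-state output and $n_u\ge1$. Fix $x_0$, $\epsilon>0$ and $\eta>0$. For all sufficiently small $\delta>0$, every abstraction with $\hat M\trianglelefteq_\epsilon^\delta M$ satisfies*

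$$
\operatorname{dens}(\hat M)\ \ge\ \big(\log(1/\delta)\big)^{\,n_u-(n-n_u)/2-\eta}. \tag{12}
$$

*In particular, if $M$ is also expanding, the least possible density is*

$$
\big(\log(1/\delta)\big)^{n+o(1)}\qquad(\delta\to0),
$$

*and no abstraction of finite density attains $\delta=0$.*

The proof in Appendix D is a dimension count. Along unstable modes, the distant future of the abstract path reveals a Gaussian blur of the present concrete state with high precision. By the Markov property, everything that the abstract past says about this blur must pass through the current abstract state. We construct a large space of functions of the past whose information survives the blur. Its dimension bounds the number of states from below.

## 6 Case studies

**Car parking in 1D.** Van Huijgevoort & Haesaert (2022) consider $A=0.9$, $B_w=C=1$ and grid width $h=0.1$. We keep this width and take $\nu=1$, $\mathcal L_1=h\mathbb Z$ and $\Sigma_1=\sigma^2<1$. Since $Q_2\ge Q_1=1-\sigma^2$, Theorem 1 holds for *every* scalar $A$ with

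$$
\delta=2\operatorname{cdf}(-\epsilon/\sigma)+2\sum_{k\ge1}\Big(e^{-2\pi^2k^2\sigma^2(1-\sigma^2)/h^2}+e^{-2\pi^2k^2(1-\sigma^2)/h^2}\Big).
$$

For $|A|\ge1$, comparing diameters in (2) gives $r\ge h/2$, whatever the value of $\epsilon$. The resulting values of $\delta$ are listed below, with those of Theorem 1 rounded up.

| $\epsilon$ | (2)–(3), $A=0.9$ | (2)–(3), $\lvert A\rvert\ge1$ | Theorem 1, any $A$ | $\sigma$ |
|---|---|---|---|---|
| 0.2 | 0.012 | $\ge0.0199$ | $2.4\cdot10^{-3}$ | 0.0625 |
| 0.5 | 0 | $\ge0.0199$ | $2\cdot10^{-7}$ | 0.095 |
| 1 | 0 | $\ge0.0199$ | $3\cdot10^{-14}$ | 0.13 |

Invariant sets remain preferable when $\epsilon$ is about one cell wide, or when stability already gives $\delta=0$.

**Double integrator.** Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B_w=(0,1)^T$ and $C=I$. The noise acts on the velocity only, so the transitions have no density on $\mathbb R^2$. Formula (10) gives $H_2=\frac12\begin{bmatrix}1&1\\1&3\end{bmatrix}\succ0$, and Theorem 2 gives density $O(\epsilon^{-2}\log^2(1/\delta))$. For fixed $\epsilon$, conditions (2)–(3) require at least $c/\delta$.

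## 7 Conclusion and discussion

For noise-stabilizable linear Gaussian systems, hiding the abstraction error from the strategy makes the probability deviation exponentially small in the inverse grid width. The construction uses no control effort and permits degenerate noise. For expanding systems with full-state output, its logarithmic exponent is optimal.

For other spectra, the exponents in (11) and (12) differ, and we have not determined the optimal one. The lower bounds assume equal inputs and do not cover interfaces with error feedback. Strategies that also observe concrete labels are left for future work.

## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $V$ be the span of $\mathcal L$. For a covariance $P$ with range $V$ and any $b\in V$, Poisson summation gives

$$
\Big|\,|\mathcal L|\sum_{j\in\mathcal L}\rho_P(j-b)-1\Big|\le\vartheta_{\mathcal L}(P). \tag{A.1}
$$

With $P=\Sigma'$, this shows that the probabilities (8) sum to at most one. Next, for $x,j\in m+V$,

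$$
\rho_{Q+\Sigma}(x-m)\,\rho_{\Sigma'}\big(j-m-K(x-m)\big)=\rho_Q(j-m)\,\rho_\Sigma(x-j).
$$

Indeed, both sides are the density at $(j,x)$ of $(Y,Y+E)$, where $Y\sim\mathcal N(m,Q)$ and $E\sim\mathcal N(0,\Sigma)$ are independent. Hence

$$
\mathbb P(j\text{ selected},\,X\in dx)=q_j\,\rho_\Sigma(x-j)\,dx,\qquad q_j=\frac{|\mathcal L|\,\rho_Q(j-m)}{1+\vartheta_{\mathcal L}(\Sigma')}.
$$

This proves the claim about the conditional law.

Put $Z=|\mathcal L|\sum_j\rho_Q(j-m)$, so that $q_j=p_jZ/(1+\vartheta_{\mathcal L}(\Sigma'))$. By (A.1) and $\Sigma'\preceq Q$,

$$
1-\vartheta_{\mathcal L}(Q)\le Z\le1+\vartheta_{\mathcal L}(Q)\le1+\vartheta_{\mathcal L}(\Sigma').
$$

Both bounds on $q_j$ follow. ∎

**Theorem 1.** Extend $\Sigma_t$, $Q_t$ and $\mathcal L_t$ as constants beyond $t=\nu+1$. The coupling stores a bit, initially *on*. At time $t$, put $m=A\hat x(t-1)+Bu(t-1)$ and proceed as follows.

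- If the bit is on, apply (8) to $X=x(t)$ with the data $Q_t,\Sigma_t,\mathcal L_t$. If $j$ is selected, set $\hat x(t)=j$.
- If the bit is on and nothing is selected, switch it off. Draw $\hat x(t)$ independently, with probabilities proportional to $p_j-q_j$.
- If the bit was already off, draw $\hat x(t)$ independently from $p$. Do the same, and switch the bit off, if $x(t)\notin m+V_t$.

Fix a strategy, and let $\mathcal H_t$ denote the abstract path up to time $t$.

*1. Invariance.* We claim that, given $\mathcal H_t$ and that the bit is on at time $t$, the error $x(t)-\hat x(t)$ has law $\mathcal N(0,\Sigma_t)$. This holds at $t=0$.

Assume it at time $t-1$. The input is a function of $\mathcal H_{t-1}$, and $w(t-1)$ is independent of the past. By (6), the conditional law of $x(t)$ is therefore $\mathcal N(m,Q_t+\Sigma_t)$. In particular, $x(t)\in m+V_t$ almost surely. Lemma 1 now gives the claim at time $t$.

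*2. Abstract law.* Given $\mathcal H_{t-1}$ and that the bit is on, the next point is $j$ with probability $q_j+(p_j-q_j)=p_j$. The probability is also $p_j$ when the bit is off. Hence the rule is a causal coupling.

*3. Accuracy.* Let $F_t$ be the event that the bit is on at time $t-1$, and that at time $t$ it is off or $\|y(t)-\hat y(t)\|>\epsilon$. Step 1, Lemma 1 and (9) give $\mathbb P(F_t\mid\mathcal H_{t-1})\le\delta$.

A violation up to time $T$ implies $F_t$ for some $1\le t\le T$. Since $\{T\ge t\}$ is determined by $\mathcal H_{t-1}$, the probability of a violation is at most $\sum_{t\ge1}\delta\,\mathbb P(T\ge t)=\delta\,\mathbb E[T]$. ∎

## B Proof of Theorem 2

**Controllable systems.** First let $(A,B_w)$ be controllable and $C=I$. The matrices in (10) satisfy

$$
H_{t+1}=W+\tfrac12AH_tA^T\succeq H_t,\qquad H_n\succ0.
$$

With $l=\min\{t-1,n\}$ and $s\le1/2$, we obtain

$$
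A\Sigma_{t-1}A^T+W\succeq2s\,H_{l+1}\succeq2\Sigma_t,
$$

and these three matrices have the same range. Hence (6) holds, with $Q_t\succeq\Sigma_t$ and $\Sigma_t'\succeq\Sigma_t/2$.

Let $R\ge1$. Let $\mathcal L_t$ be the image under $R^{-1}\Sigma_t^{1/2}$ of the integer lattice of an orthonormal basis of $V_t$. Each $\vartheta$-term in (9) is then at most

$$
\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\pi^2R^2\|k\|^2}\le c\,e^{-R^2}.
$$

Take $s=\min\{1/2,\ \epsilon^2/(2n\|H_n\|R^2)\}$. A union bound over the coordinates bounds the last term of (9) by $2ne^{-R^2}$. Thus Theorem 1 applies with $R^2=\log(c/\delta)$ for a sufficiently large $c$.

Distinct points of $\mathcal L_t$ are at distance at least $c\sqrt s/R\ge c\epsilon/R^2$. By (6), $AV_{t-1}\subseteq V_t$, so the translate $\mathcal L_t(m)$ is determined by $x_0$ and the past inputs. A layer $t<n$ therefore lies in at most $|\hat{\mathbb U}|^t$ translates of $\mathcal L_t$. Layer $n$ lies in $\mathcal L_n$ itself, because $V_n=\mathbb R^n$. Altogether,

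$$
\operatorname{dens}(\hat M)\le c\,\big(\epsilon^{-1}\log(1/\delta)\big)^n. \tag{B.1}
$$

**Stabilizable systems.** Split the state spectrally as $x=(z,v)$, with $z\in\mathbb R^{n_+}$. After an orthogonal change of the noise $w=(w',w'')$,

$$
z^+=A_1z+B_1u+Gw',\qquad v^+=A_2v+B_2u+G'w'+G''w''.
$$

Here $G$ is injective, $(A_1,G)$ is controllable, and $A_2$ has spectral radius below one. Either block may be absent.

Apply the first part to the $z$-system with accuracy $\epsilon_1\le1$, which gives an abstract point $\hat z$. Let $G^\dagger$ be a left inverse of $G$, and let $\Pi$ round to a cubic grid of width $\epsilon_1$. Extend the abstraction by $\hat v(0)=\Pi(v(0))$ and

$$
\hat v^+=\Pi\big(A_2\hat v+B_2u+G'\hat w'+G''\hat w''\big),\qquad \hat w':=G^\dagger(\hat z^+-A_1\hat z-B_1u),
$$

where $\hat w''$ is an independent standard Gaussian vector. In the coupling we set $G''\hat w''=G''w''$. This is causal, because $w'$ and $G''w''$ can be computed from $x$, $u$ and $x^+$.

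Condition on the entire sequence $w''$, which is independent of $w'$ and of the random numbers of the coupling. Then $\hat v$ is a function of the abstract $z$-path. Strategies and stopping times of the extended abstraction thus become strategies and stopping times of the $z$-abstraction. Apply Theorem 1 and average over $w''$. It follows that the extended path has the correct law, and that $e:=z-\hat z$ satisfies $\|e(t)\|\le\epsilon_1$ for all $t\le T$, except with probability $\delta\,\mathbb E[T]$.

Since $w'-\hat w'=G^\dagger(e^+-A_1e)$, we have

$$
(v-\hat v)^+=A_2(v-\hat v)+G'G^\dagger(e^+-A_1e)-\beta,\qquad\|\beta\|\le\sqrt n\,\epsilon_1.
$$

Because $\sum_k\|A_2^k\|<\infty$, the bound on $e$ implies $\|y(t)-\hat y(t)\|\le c\,\epsilon_1$ for all $t\le T$. Choosing $\epsilon_1$ as a small multiple of $\epsilon$ gives (4).

The $z$-abstraction obeys (B.1) with $n_+$ in place of $n$, and the grid for $v$ contributes a factor $c\,\epsilon^{-(n-n_+)}$. This proves (11). ∎

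## C Proof of Proposition 1

**(a)** Since $C$ is injective, $S$ is bounded in terms of $\epsilon$. By (2), so is the diameter of $\mathscr B$, and $0\in\mathscr B$. By (3), $r\le c\delta$.

Let $v^*A=\lambda v^*$ with $v\ne0$ and $|\lambda|\ge1$. In the complex plane, (2) gives

$$
\lambda\,v^*S-v^*\mathscr B\ \subseteq\ v^*S+\{\zeta:|\zeta|\le r\|v^*B_w\|\}.
$$

The perimeter of the convex hull is monotone, rotation invariant and additive under Minkowski sums. Hence the hull of $v^*\mathscr B$ has perimeter at most $2\pi r\|v^*B_w\|$. It follows that $\mathscr B$ lies in a bounded part of a slab, of volume at most $c\delta\|v^*B_w\|$.

Each region of the partition lies in a translate of $-\mathscr B$. Countably many regions cover $\mathbb R^n$, so $v^*B_w\ne0$. This is the Hautus test for stabilizability. Moreover, a unit ball meets at least $c/\delta$ regions. Their representative points lie in a ball of fixed radius, which proves the density bound.

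**(b)** Choose coordinates in which $\|Ax\|\ge\lambda\|x\|$ with $\lambda>1$. Let $R_j$ be the set of states related to the abstract state $j$, and put $\Delta=\sup_j\operatorname{diam}R_j<\infty$.

Take $x,x'\in R_j$ and fix an input. Glue the two couplings along their common abstract successor. This yields successors $X$ of $x$ and $X'$ of $x'$ with $\|X-X'\|\le\Delta$ with probability at least $1-2\delta$.

Suppose that $g:=\|A(x-x')\|-\Delta>0$. On the event above, in the direction of $A(x-x')$, either $X$ is at least $g/2$ below its mean or $X'$ is at least $g/2$ above its mean. Therefore

$$
1-2\delta\le2\operatorname{cdf}\big(-g/(2\|B_w\|)\big),
$$

so $g\le c\delta$. Taking suprema gives $\lambda\Delta\le\Delta+c\delta$, that is, $\Delta\le c\delta$.

The pair $(A,B_w)$ is controllable, so under a constant input $x(n)$ has a bounded density. With probability at least $1/2$, it lies both in a fixed ball and in $R_{\hat x(n)}$. Each $R_j$ carries probability at most $c\delta^n$. Hence at least $c\delta^{-n}$ of these sets meet the ball, and their representative points lie in a ball of fixed radius. ∎

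## D Proof of Theorem 3

We first show that a detail of a measure survives a Gaussian blur. The proof extrapolates through a truncated series, a standard device for analytic functions (see Demanet & Townsend 2019).

**Lemma 2.** *Fix $d\ge1$ and $a\ge1$. There is $c_0\ge1$ such that the following holds for all $L\ge c_0$ and $k\ge L^2$. Let $\mu$ be a signed measure on $\{z\in\mathbb R^d:\|z\|\le aL\}$, of total variation at most one, with*

$$
\Big|\int e^{-k\|z-y_0\|^2}d\mu(z)\Big|\ge e^{-2k}
$$

*for some $y_0$. Then, for all $a^{-1}I\preceq P\preceq aI$ and $\|b\|\le aL$,*

$$
\max_{\|y-b\|\le1/a}\Big|\int e^{-(z-y)^TP(z-y)}d\mu(z)\Big|\ge e^{-c_0Lk\log k}.
$$

*Proof.* Constants depend only on $d$ and $a$. Translate so that $b=0$. The support then has radius at most $2aL$, and the hypothesis forces $\|y_0\|\le cL$.

Denote the maximum by $\tau$, and define the entire function

$$
F(\theta)=\int e^{\theta^Tz-z^TPz}\,d\mu(z).
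$$

The integral in the conclusion equals $e^{-y^TPy}F(2Py)$. Hence $|F|\le c\tau$ on a fixed real cube around the origin.

Completing the square gives, for some $y_1$,

$$
e^{-k\|z-y_0\|^2+z^TPz}=\kappa\,\mathbb E\,e^{i\omega^T(z-y_1)},\qquad\omega\sim\mathcal N\big(0,2(kI-P)\big).
$$

Here $\kappa$ is the maximum of the left-hand side. For $k\ge2a$ it satisfies $\kappa\le e^{2a\|y_0\|^2}\le e^{ck}$. Integrating against $e^{-z^TPz}d\mu$ yields $\mathbb E|F(i\omega)|\ge e^{-c_1k}$.

We have $|F(i\omega)|\le1$, and $\mathbb P(\|\omega\|>c_2k)\le\frac12e^{-c_1k}$ for large $c_2$. Hence some $\omega_0$ with $\|\omega_0\|\le c_2k$ satisfies

$$
|F(i\omega_0)|\ge\tfrac12e^{-c_1k}. \tag{D.1}
$$

Let $F_N$ be the Taylor polynomial of $F$ at $0$ of total degree less than $N$. For complex $\theta$ with $4aL\|\theta\|\le N$, the exponential series gives

$$
|F(\theta)-F_N(\theta)|\le2\,(2eaL\|\theta\|/N)^N.
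$$

Take $N=\lceil c_3Lk\rceil$ with $c_3$ large. On the cube, $|F_N|\le c\tau+(cL/N)^N$.

The moduli of the coefficients of a polynomial of degree less than $N$ sum to at most $c^N$ times its maximum on this cube. This follows by expanding it in products of Chebyshev polynomials. Consequently,

$$
|F(i\omega_0)|\le(ck)^N\tau+(cLk/N)^N,
$$

with $c$ independent of $c_3$. For large $c_3$, the last term is at most $e^{-N}\le\frac14e^{-c_1k}$. Comparison with (D.1) gives $\tau\ge e^{-c_0Lk\log k}$. ∎

**Step 1: Setting.** Use a constant strategy and put $d=n_u$. Let $z(t)$ and $\hat z(t)$ be the spectral projections of $x(t)$ and $\xi(\hat x(t))$ onto the unstable subspace. After a translation and a scaling, (4) and the injectivity of $C$ give

$$
z(t+1)=A_uz(t)+G_uw(t),\qquad\mathbb P\big(\|z(t)-\hat z(t)\|>1\big)\le t\delta, \tag{D.2}
$$

with $(A_u,G_u)$ controllable. The process $\hat x$ is a Markov chain. By causality, $(w(s))_{s\ge t}$ is independent of $(z(t),\hat x(0),\dots,\hat x(t))$.

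We will use the identity, valid for $\zeta\sim\mathcal N(0,\Xi)$,

$$
\mathbb E\,e^{-k\|v+\zeta\|^2}=\det(I+2k\Xi)^{-1/2}\,e^{-v^T(I/k+2\Xi)^{-1}v}. \tag{D.3}
$$

Fix $a$ large enough for the applications of Lemma 2 below. It depends only on the system and on $\epsilon$. Fix an integer $m\ge1$ and set

$$
L=\big\lfloor(\log(1/\delta))^{1/(m+5)}\big\rfloor,\qquad k_0=L^2,\qquad k_{l+1}=4c_0Lk_l\log k_l.
$$

As $\delta\to0$,

$$
k_{m+2}=O(L^{m+4}\log^{m+2}L)=o(\log(1/\delta)). \tag{D.4}
$$

All inequalities below hold for sufficiently small $\delta$, uniformly in the abstraction and the coupling.

Call a bounded function $f$ of $\hat x(0),\dots,\hat x(ln)$ *visible at level $l$* if it vanishes unless $\|\hat z(ln)\|\le10\sqrt d\,L$, and

$$
\max_y\Big|\mathbb E\big[f\,e^{-k_l\|z(ln)-y\|^2}\big]\Big|\ge e^{-k_l}\|f\|_\infty.
$$

Functions that agree almost surely are identified.

Let $f$ be visible at level $l\le m+1$ with $\|f\|_\infty=1$, and put $t=ln$. By (D.2) and (D.4), the measure

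$$
\mu(\cdot)=\mathbb E\big[f;\ \|z(t)-\hat z(t)\|\le1,\ z(t)\in\cdot\,\big]
$$

satisfies the hypotheses of Lemma 2 with $k=k_l$. For $P$ and $b$ as in that lemma, we obtain

$$
\max_{\|y-b\|\le1/a}\Big|\mathbb E\big[f\,e^{-(z(t)-y)^TP(z(t)-y)}\big]\Big|\ge e^{-k_{l+1}/4}-t\delta\ge e^{-k_{l+1}/2}. \tag{D.5}
$$

**Step 2: Large spaces of visible functions.** For $l\le m+1$, we construct a linear space $\mathcal V_l$ of dimension $L^{dl}$ whose elements are all visible at level $l$. Let $\mathcal V_0$ consist of the constants.

Given $\mathcal V_l$, put $t=ln$ and $k=k_{l+1}$. For $b\in\{0,10,\dots,10(L-1)\}^d$, let $\chi_b$ be the indicator of the event $\|\hat z(t+n)-b\|\le4$. These events are disjoint. Define

$$
\mathcal V_{l+1}=\Big\{\sum_bf_b\chi_b:\ f_b\in\mathcal V_l\Big\}.
$$

Consider $f=\sum_bf_b\chi_b$ with $\max_b\|f_b\|_\infty=1$, and let $b$ attain the maximum. We have $z(t+n)=A_u^nz(t)+\zeta$, where $\zeta$ is Gaussian, independent of the past, and nondegenerate by controllability.

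Integrate out $\zeta$ using (D.3). The resulting quadratic form in $z(t)-A_u^{-n}y$ has eigenvalues bounded above and away from zero, uniformly in $k\ge1$. Applying (D.5) to $f_b$ with centre $A_u^{-n}b$ gives a point $y$ with $\|y-b\|\le1$ and

$$
\Big|\mathbb E\big[f_b\,e^{-k\|z(t+n)-y\|^2}\big]\Big|\ge c\,k^{-d/2}e^{-k/2}\ge2e^{-k}.
$$

The difference $f-f_b$ is bounded by $2$ and vanishes where $\chi_b=1$. Where $\chi_b=0$, we have $\|z(t+n)-y\|\ge2$, except on an event of probability at most $(t+n)\delta$. Replacing $f_b$ by $f$ therefore changes the expectation by at most

$$
2e^{-4k}+2(t+n)\delta\le e^{-k}.
$$

Since $\|f\|_\infty\le1$, the function $f$ is visible at level $l+1$, and it is nonzero. Thus the map $(f_b)_b\mapsto f$ is injective, and $\dim\mathcal V_{l+1}=L^d\dim\mathcal V_l$.

**Step 3: The Markov property.** Put $t=(m+1)n$. The state $x(t)$ is Gaussian with a law that does not depend on $\delta$. By (4), there is a constant $c$ such that

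$$
\|\xi(\hat x(t))\|\le c\sqrt{\log(1/\delta)}
$$

except with probability $(t+1)\delta$. Let $J$ be the set of abstract states that satisfy this bound and $\|\hat z\|\le4$. Covering by unit balls gives

$$
|J|\le c\,\operatorname{dens}(\hat M)\,\big(\log(1/\delta)\big)^{(n-d)/2}. \tag{D.6}
$$

Suppose that $|J|<L^{dm}$. The subspace $\mathcal V_m\chi_0\subseteq\mathcal V_{m+1}$ has dimension $L^{dm}$. It therefore contains an $f$ with $\|f\|_\infty=1$ and

$$
\mathbb E[f;\ \hat x(t)=j]=0\qquad\text{for all }j\in J.
$$

The function $f$ vanishes unless $\|\hat z(t)\|\le4$. By the Markov property,

$$
\big|\mathbb E[f\,\psi(\hat x(t+s))]\big|\le(t+1)\delta
$$

for every $s\ge0$ and every function $\psi$ with $|\psi|\le1$.

Choose $s=O(\log(1/\delta))$ with $\|A_u^{-s}\|\le\delta$, and take $\psi=e^{-\|A_u^{-s}\hat z-y\|^2}$. The map $v\mapsto e^{-\|v\|^2}$ is $1$-Lipschitz. By (D.2), for every $y$,

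$$
\Big|\mathbb E\big[f\,e^{-\|A_u^{-s}z(t+s)-y\|^2}\big]\Big|\le(2t+s+2)\delta\le\sqrt\delta. \tag{D.7}
$$

On the other hand, $A_u^{-s}z(t+s)=z(t)+\zeta$, where $\zeta$ is Gaussian and independent of the past. Its covariance is bounded uniformly in $s$, because $A_u^{-1}$ is stable. By (D.3) with $k=1$ and by (D.5), the left-hand side of (D.7) is at least $c\,e^{-k_{m+2}/2}$ for some $y$. In view of (D.4), this is a contradiction.

Hence $|J|\ge L^{dm}$, and (D.6) yields

$$
\operatorname{dens}(\hat M)\ge c\,\big(\log(1/\delta)\big)^{dm/(m+5)-(n-d)/2}.
$$

Taking $m$ large proves (12). If $d=n$, Theorem 2 supplies the matching upper exponent. Finally, a simulation with $\delta=0$ is a simulation for every $\delta>0$, so for $d=n$ its density is infinite. ∎
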